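# ON THE LARGE AND MODERATE DEVIATIONS OF SOME UNIFORMLY ERGODIC ADAPTIVE MCMC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

At the scale of the central limit theorem, an adaptive Markov chain Monte Carlo (MCMC) sampler behaves like the chain to which its tuning converges. We determine where this stops being true. We consider reversible kernels with a common Doeblin minorization and Lipschitz log-likelihood ratios, tuned on a compact convex set with stepsizes of order $k^{-\alpha}$. The update function, the test function and the initial density are bounded.

If the update is contracting or controllable, ergodic averages satisfy a large deviation principle for every $\alpha\in(0,1]$. For $\alpha<1$ the rate function does not depend on the stepsizes. For $1/2<\alpha<1$, a gradient-like, inward-pointing mean field with hyperbolic zeros, and nondegenerate noise, we find the moderate deviations at every scale. A transition occurs at errors of size $n^{-\alpha/2}$. Smaller errors are governed by the worst attainable stable tuning, and larger errors by the worst attainable stationary tuning, even an unstable one. We apply the results to the adaptive Metropolis algorithm and to mixture proposals fitted by on-line EM.

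**1. Introduction.** An MCMC method estimates an integral $\pi(f)$ by the average $S_n(f)=n^{-1}\sum_{k=1}^nf(X_k)$ along a chain that preserves $\pi$. Usually a whole family $\{P_\theta\}$ of such chains is available. An adaptive sampler chooses among them while it runs:

$$X_k\sim P_{\theta_{k-1}}(X_{k-1},\cdot),\qquad \theta_k=\theta_{k-1}+\gamma_kH(\theta_{k-1},X_k).\tag{1}$$

The recursion seeks a zero of the mean field $h(\theta)=\int H(\theta,x)\pi(dx)$.

Andrieu and Moulines [2] proved a law of large numbers and a central limit theorem for such samplers. If $\theta_k\to\theta_\infty$, the limit of $\sqrt n(S_n(f)-\pi(f))$ is a normal mixture whose random variance is that of the chain $P_{\theta_\infty}$. At this scale, learning the parameter costs nothing. Their Remark 3 locates a price of adaptation in the remainder of a polynomial tail bound. Our purpose is to compute that price on the exponential scale.

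A small example shows that there is one. Let $\pi$ be uniform on $\{0,1\}$ and $H(\theta,x)=x-\theta$. Let $P_\theta$ be the independence sampler that proposes $1$ with probability $(1-\iota)\theta+\iota/2$, where $0<\iota<1$. The limiting chain $P_{1/2}$ produces independent draws, so a run of $n$ ones has probability $2^{-n}$. In the adaptive sampler such a run drives $\theta_k$ to $1$, and its probability is $(1-\iota/2)^{n+o(n)}$. The error retunes the sampler in a way that sustains the error.

We work with uniformly ergodic reversible kernels, a compact parameter set, bounded $H$ and $f$, and $\gamma_k\asymp k^{-\alpha}$. The precise conditions are in Section 2. There are two general results.

1. If the update is contracting or controllable, $S_n(f)$ satisfies a large deviation principle (LDP) at speed $n$ (Theorem 5). For $\alpha<1$ the rate function is dual to the critical value of a Hamilton–Jacobi equation on the parameter space. For $\alpha=1$ it is the value of a discounted control problem.

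2. Suppose that $1/2<\alpha<1$, that $h$ is gradient-like and inward-pointing with hyperbolic zeros, and that the noise is nondegenerate. Then a moderate deviation principle holds at every scale between $n^{-1/2}$ and $1$ (Theorem 7). Errors much smaller than $\sqrt{\gamma_n}$ have a Gaussian tail, with the largest variance among the attainable *stable* zeros. For errors much larger than $\sqrt{\gamma_n}$, the maximum extends over *all* attainable zeros. We also give the rate function at the critical scale.

The applications concern the two algorithms studied in [2]. For a target density bounded above and below on a compact set, and $1/2<\alpha<1$, the adaptive Metropolis algorithm has the moderate deviations of its limiting chain (Theorem 10). For the same targets and $\alpha=1$, fitting a Gaussian location mixture by on-line EM never gives a better large deviation exponent than fitting one component (Theorem 12).

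Our hypotheses are narrower than those of [2], which allow geometric drift conditions and an unbounded parameter. Some restriction is necessary: on a normal target, the adaptive Metropolis algorithm has no exponential error bound (Proposition 11). Theorem 7 covers neither $\alpha=1$ nor nonisolated zeros, and for several components Theorem 12 gives only a one-sided bound.

Later work on adaptive MCMC has weakened the conditions for consistency [3, 12, 20] and bounded the convergence rate of the marginals [6]; see [17] for a survey. For a fixed kernel, large deviations are well understood [9, 18, 22]. For stochastic approximation they are known over bounded stretches of the limiting differential equation, at speed $1/\gamma_n$ [11, 14], and Proposition 4 is of that type. When $\alpha<1$, however, an ergodic average spans an unbounded stretch.

The closest earlier result we know is due to Budhiraja, Waterbury and Zoubouloglou [7]. They obtain a discounted control formula for finite chains driven by their own empirical measure. The case $\alpha=1$ of Theorem 5 is its counterpart for general state spaces and nonlinear updates. To our knowledge, the case $\alpha<1$ and Theorem 7 are new.

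Several ingredients come from elsewhere. The inf–max formula (7) has the form of the formula for Mañé's critical value in [8]. Joint small-noise and long-time limits for diffusions are studied in [5]. The sum of the unstable eigenvalues appears as an escape rate for diffusions in [10, 16], and the avoidance of unstable zeros goes back to [19].

Section 2 describes the algorithm. Sections 3 and 4 treat large and moderate deviations, and Sections 5 and 6 contain the applications. Technical proofs are in the appendices.

**2. The algorithm and standing assumptions.** Let $\mathsf X$ be a measurable space and let $\Theta\subset\mathbb R^{n_\theta}$ be compact and convex. We follow the update in (1) by the Euclidean projection onto $\Theta$. With $H_k=H(\theta_{k-1},X_k)$, this reads

$$\theta_k=\theta_{k-1}+\gamma_k(H_k-\nu_k),\qquad \nu_k\in N(\theta_k),\tag{2}$$

where

$$N(\theta)=\{\nu:|\nu|\le\|H\|_\infty,\ \langle\nu,\theta'-\theta\rangle\le0\text{ for all }\theta'\in\Theta\}.$$

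If $\theta+\gamma_1H(\theta,x)\in\Theta$ for all $(\theta,x)$, the projection never acts, and we put $N(\theta)=\{0\}$ instead. The value $\theta_0$ is deterministic, and $X_0$ has a bounded density with respect to $\pi$. The natural filtration is $\{\mathcal F_k\}$.

The stepsizes are $\gamma_k=\gamma_*(k+k_*)^{-\alpha}$, with $\gamma_*>0$, $k_*\ge0$ and $0<\alpha\le1$. We call $t_n=\sum_{k\le n}\gamma_k$ the *time* of step $n$. Put $\rho=0$ if $\alpha<1$ and $\rho=1/\gamma_*$ if $\alpha=1$. As $i\to\infty$ with $t_k-t_i$ bounded,

$$\gamma_i/\gamma_k=e^{\rho(t_k-t_i)}+o(1).\tag{3}$$

The test function may depend on the parameter. For $F:\Theta\times\mathsf X\to\mathbb R^{n_F}$, put $F_k=F(\theta_{k-1},X_k)$ and $S_n(F)=n^{-1}\sum_{k\le n}F_k$. Write $G=(H,F)$ and $G_k=(H_k,F_k)$.

(A1) Each $P_\theta$ is $\pi$-reversible, and $P_\theta(x,\cdot)\ge\varepsilon_0\pi$ for some $\varepsilon_0>0$ and all $(\theta,x)$.

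(A2) $P_\theta(x,\cdot)\le e^{C|\theta-\theta'|}P_{\theta'}(x,\cdot)$ for all $\theta,\theta',x$.

(A3) $G$ is bounded, measurable, and Lipschitz in $\theta$ uniformly in $x$.

The letters $c,C$ denote positive constants that may change from line to line. The symbols $O$ and $o$ are uniform over sample paths.

Let $\{\vartheta_k\}$ be another adapted sequence in $\Theta$. Under $\mathbb E'$, draw $X_k$ from $P_{\vartheta_{k-1}}(X_{k-1},\cdot)$, but still compute $\theta_k$ from the path by (2). By (A2), every nonnegative function $\Psi$ of the first $n$ steps satisfies

$$\mathbb E'[\Psi e^{-CD}]\le\mathbb E[\Psi]\le\mathbb E'[\Psi e^{CD}],\qquad D=\sum_{k\le n}|\theta_{k-1}-\vartheta_{k-1}|.\tag{4}$$

The same holds conditionally on $\mathcal F_i$, with the sum restricted to $k>i$.

A *controlled path* is a triple $(\varphi,v,y)$ of functions on an interval such that $\varphi$ is Lipschitz with values in $\Theta$, $(v,y)$ is measurable with $|(v,y)|\le\|G\|_\infty$, and $v-\dot\varphi\in N(\varphi)$ a.e. The functions $v$ and $y$ stand for local averages of $H_k$ and $F_k$.

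LEMMA 1. *For a controlled path on $[t_i,t_j]$,*

$$|\theta_j-\varphi(t_j)|^2\le|\theta_i-\varphi(t_i)|^2+2\Big\langle\theta_i-\varphi(t_i),\sum_{i<k\le j}\gamma_kH_k-\int_{t_i}^{t_j}v\,dt\Big\rangle+C(t_j-t_i)^2.$$

PROOF. Both paths move by $O(t_j-t_i)$. Expand the square, and use $\langle\nu_k,\varphi(t_i)-\theta_k\rangle\le0$ and $\langle v(t)-\dot\varphi(t),\theta_i-\varphi(t)\rangle\le0$. $\square$

**3. Large deviations.**

3.1. *Assumptions and intermediate results.* Let $\kappa\in\mathbb R$ be such that, for all $\theta,\theta',x$,

$$\langle H(\theta,x)-H(\theta',x),\theta-\theta'\rangle\le\kappa|\theta-\theta'|^2.$$

The lower bounds require one of the following conditions.

(C1) *Contraction.* One can take $\kappa<0$.

(C2) *Controllability.* For some $b>0$, all $\theta\in\Theta$ and all unit vectors $e$, we have $\pi\{x:\langle H(\theta,x),e\rangle\ge b\}\ge b$.

For $\beta\in\mathbb R^{n_\theta+n_F}$ and $g=\langle\beta,G(\theta,\cdot)\rangle$, define

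$$\Lambda(\theta,\beta)=\log\|e^{g/2}P_\theta e^{g/2}\|_{L^2(\pi)\to L^2(\pi)},\qquad L(\theta,z)=\sup_\beta\{\langle\beta,z\rangle-\Lambda(\theta,\beta)\}.\tag{5}$$

These operators preserve positivity. Hence (A2) and (A3) give

$$|\Lambda(\theta,\beta)-\Lambda(\theta',\beta')|\le C(1+|\beta|)|\theta-\theta'|+\|G\|_\infty|\beta-\beta'|.\tag{6}$$

Since $\Lambda(\theta,0)=0$, the function $L$ is nonnegative, and it is infinite for $|z|>\|G\|_\infty$. Along a controlled path we write $L_t=L(\varphi(t),(v(t),y(t)))$.

The next three statements assume (A1)–(A3) and are proved in Appendix A. The first is a version of a known result for reversible chains (cf. [22]).

LEMMA 2. *The function $\Lambda(\theta,\cdot)$ is convex. For the homogeneous chain $P_\theta$ and every open set $O$,*

$$\liminf_n\frac1n\log\inf_x\mathbb P^\theta_x\Big(\frac1n\sum_{k=1}^nG(\theta,X_k)\in O\Big)\ge-\inf_OL(\theta,\cdot).$$

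PROPOSITION 3. *Let $\beta$ be continuous on $[0,1]\times\Theta$ and put $\beta_k=\beta(k/n,\theta_{k-1})$. Then*

$$\limsup_n\frac1n\log\mathbb E\exp\sum_{k\le n}\{\langle\beta_k,G_k\rangle-\Lambda(\theta_{k-1},\beta_k)\}\le0.$$

PROPOSITION 4. *Fix $\eta>0$ and a controlled path on $[0,T]$ with $\int L_t\,dt<\infty$. Let $j$ be the last index with $t_j\le t_i+T$, and put*

$$D_i=\eta+C|\theta_i-\varphi(0)|\int_0^Te^{(\rho+\kappa)t}dt.$$

*For all large $i$, whatever the value of $(X_i,\theta_i)$,*

$$\mathbb P\Big(\Big|\gamma_i\sum_{i<k\le j}F_k-\int_0^Te^{\rho t}y\,dt\Big|\le D_i\,\Big|\,\mathcal F_i\Big)\ge\exp\Big\{-\frac1{\gamma_i}\Big(\int_0^Te^{\rho t}L_t\,dt+D_i\Big)\Big\}.$$

*The constant $C$ does not depend on $\eta$, $T$ or the path.*

3.2. *Large deviation principle.* For $\lambda\in\mathbb R^{n_F}$, set

$$\bar\Lambda(\lambda)=\inf_{u\in C^1(\mathbb R^{n_\theta})}\ \max_{\theta\in\Theta,\ \nu\in N(\theta)}\big\{\Lambda(\theta,(\nabla u(\theta),\lambda))-\langle\nabla u(\theta),\nu\rangle\big\},\tag{7}$$

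and let $I_0$ be the Legendre transform of $\bar\Lambda$. For $\rho>0$, set

$$I_\rho(\bar y)=\inf\Big\{\int_{-\infty}^0\rho e^{\rho t}L_t\,dt:\ \int_{-\infty}^0\rho e^{\rho t}y(t)\,dt=\bar y\Big\},\tag{8}$$

where the infimum runs over controlled paths on $(-\infty,0]$.

THEOREM 5. *Assume* (A1)–(A3), *and either* (C1) *or* (C2). *For every $\alpha\in(0,1]$, $S_n(F)$ satisfies the LDP at speed $n$ with good rate function $I_\rho$. The upper bound holds without* (C1) *and* (C2).

PROOF. *Upper bound for $\alpha<1$.* Let $u\in C^1$. By (2) and summation by parts,

$$\sum_{k\le n}\langle\nabla u(\theta_k),H_k-\nu_k\rangle=\sum_{k\le n}\frac{u(\theta_k)-u(\theta_{k-1})}{\gamma_k}+o(n)=O(1/\gamma_n)+o(n)=o(n).$$

With $\beta_k=(\nabla u(\theta_{k-1}),\lambda)$, it follows that

$$n\langle\lambda,S_n(F)\rangle=\sum_{k\le n}\{\langle\beta_k,G_k\rangle-\langle\nabla u(\theta_k),\nu_k\rangle\}+o(n).$$

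By continuity, $\Lambda(\theta_{k-1},\beta_k)-\langle\nabla u(\theta_k),\nu_k\rangle$ is at most the maximum in (7) plus $o(1)$. Proposition 3 therefore gives

$$\limsup_n n^{-1}\log\mathbb Ee^{n\langle\lambda,S_n(F)\rangle}\le\bar\Lambda(\lambda).$$

As $S_n(F)$ is bounded, the upper bound follows from Chebyshev's inequality and a finite covering ([9], Theorem 4.5.3). This display and the choice $u=0$ also show that $|\bar\Lambda(\lambda)|\le|\lambda|\|F\|_\infty$, so $I_0$ is good.

*Duality.* Let $\mathcal K$ be the compact set of $(\theta,v,y,\nu)$ with $\theta\in\Theta$, $|(v,y)|\le\|G\|_\infty$ and $\nu\in N(\theta)$. Call a probability $\mu$ on $\mathcal K$ *closed* if

$$\int\langle\nabla u(\theta),v-\nu\rangle\,d\mu=0\qquad\text{for all }u\in C^1.$$

Define $L^{(j)}$ as in (5), with the restriction $|\beta|\le j$. These functions are continuous and increase to $L$. Since $\Lambda(\theta,\cdot)$ is the Legendre transform of $L(\theta,\cdot)$, the minimax theorem [21] gives

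$$\bar\Lambda(\lambda)\le\inf_u\max_\mu\int\{\langle\nabla u,v-\nu\rangle+\langle\lambda,y\rangle-L^{(j)}\}\,d\mu=\max_{\mu\text{ closed}}\int\{\langle\lambda,y\rangle-L^{(j)}\}\,d\mu.$$

Take a weak limit of maximizers and use monotone convergence. This produces a closed $\mu$ with $\int\{\langle\lambda,y\rangle-L\}\,d\mu\ge\bar\Lambda(\lambda)$.

Let $\bar\mu$ be the law of $\theta$ under $\mu$, and let $\hat v,\hat y,\hat\nu$ be the conditional means given $\theta$. Then $\operatorname{div}((\hat v-\hat\nu)\bar\mu)=0$. We use the superposition principle ([1], Theorem 8.2.1): if $B$ is a bounded Borel field with $\operatorname{div}(B\bar\mu)=0$, there is a random solution of $\dot\varphi=B(\varphi)$ on $[0,T]$ such that every $\varphi(t)$ has law $\bar\mu$.

The sets $N(\theta)$ are convex, so $(\varphi,\hat v(\varphi),\hat y(\varphi))$ is a.s. a controlled path. By Jensen's inequality, one of its realizations satisfies

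$$\frac1T\int_0^T\{\langle\lambda,y(t)\rangle-L_t\}\,dt\ge\bar\Lambda(\lambda).$$

Such a path exists for every $\lambda$. Now fix $\bar y$ with $I_0(\bar y)<\infty$, and $T,\eta>0$. By convex duality, there are finitely many controlled paths on $[0,T]$, with repetitions allowed, such that the following holds on averaging over time and over the paths: $y$ is within $\eta$ of $\bar y$, and $L_t$ is at most $I_0(\bar y)+\eta$.

*Steering.* Assume (C2) and fix $\vartheta\in\Theta$. At each step, with conditional probability at least $\varepsilon_0b$,

$$|\theta_k-\vartheta|^2\le|\theta_{k-1}-\vartheta|^2-2b\gamma_k|\theta_{k-1}-\vartheta|+C\gamma_k^2.$$

If this occurs at all steps after $i$ for a fixed time $T_0$, the parameter ends within $O(\gamma_i)$ of $\vartheta$. That event has conditional probability at least $e^{-C/\gamma_i}$.

*Lower bound for $\alpha<1$.* A *round* consists of following each of the above paths once, using Proposition 4. Under (C2), steer to the initial point of each path before following it. Under either condition, $D_i$ is then bounded independently of $T$ for large $i$.

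By (3), the stepsize is asymptotically constant during a round. Consider a late round of $N$ steps. With conditional probability at least

$$\exp\{-N(I_0(\bar y)+2\eta+C/T)\},$$

the average of $F_k$ over the round is within $2\eta+C/T$ of $\bar y$. Repeat rounds until step $n$. The incomplete last round has $O(1/\gamma_n)=o(n)$ steps. Letting $T\to\infty$ and $\eta\to0$ gives the lower bound.

*Lower bound for $\alpha=1$.* Take a path in (8) with finite cost. Let $i$ be the last index with $t_n-t_i\ge T$. Then $i/n\to e^{-\rho T}$ and $1/(n\gamma_i)\to\rho e^{-\rho T}$. Apply Proposition 4 to the restriction of the path to $[-T,0]$.

Under (C2), first steer to $\varphi(-T)$. This costs $O(ne^{-\rho T})$ in the exponent and makes $D_i=\eta+o(1)$. Under (C1), no steering is needed, because

$$e^{-\rho T}\int_0^Te^{(\rho+\kappa)t}dt\to0\qquad(T\to\infty).$$

The first $i$ steps contribute $O(e^{-\rho T})$ to $S_n(F)$. Let $n\to\infty$ and then $T\to\infty$.

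*Upper bound for $\alpha=1$.* Let $\mu_n$ be the empirical measure of $(k/n,\theta_{k-1},G_k)$, $k\le n$. It takes values in a compact space. Let $\mathcal M$ be the compact set of subsequential limits of possible values of $\mu_n$. Proposition 3, Chebyshev's inequality and compactness give the large deviation upper bound for $\mu_n$, with rate

$$\tilde I(\mu)=\sup_\beta\int\{\langle\beta(s,\theta),z\rangle-\Lambda(\theta,\beta(s,\theta))\}\,d\mu$$

on $\mathcal M$, and $+\infty$ elsewhere.

Along a sequence converging to $\mu\in\mathc M$, pass to a further subsequence. We may assume that $s\mapsto\theta_{\lfloor sn\rfloor}$ converges locally uniformly on $(0,1]$, and that the step functions built from $G_k$ and $\nu_k$ converge weakly. The inequalities defining $N$ pass to the limit. After the substitution $s=e^{\rho t}$, the limit is a controlled path on $(-\infty,0]$.

Test with functions $\beta$ of $s$ alone. Lusin's theorem extends this from continuous to bounded measurable $\beta$, and we obtain $\tilde I(\mu)\ge\int\rho e^{\rho t}L_t\,dt$. Thus $S_n(F)$ satisfies the upper bound with a good rate function $I'\ge I_\rho$. The lower bound forces $I'\le I_\rho$, so $I_\rho$ is good. $\square$

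COROLLARY 6. *Under the assumptions of Theorem 5,*

$$I_\rho(y)\le\min_{\theta\in\Theta}L(\theta,(0,y)).$$

*If $\alpha<1$, $n_\theta=1$ and $N\equiv\{0\}$, then $I_0$ is the closed convex envelope of the right-hand side.*

PROOF. For $\rho>0$, use a constant path. For $\rho=0$, use $\Lambda(\theta,(p,\lambda))\ge\langle\lambda,y\rangle-L(\theta,(0,y))$ in (7). In dimension one, every continuous function is a derivative, so a closed measure has $\hat v=0$. Jensen's inequality in the duality step then bounds $\bar\Lambda(\lambda)$ by $\sup_{\theta,y}\{\langle\lambda,y\rangle-L(\theta,(0,y))\}$. $\square$

REMARK 1. The quantity $L(\theta,(0,y))$ is the cost, for the fixed chain $P_\theta$, of producing the average $y$ from a sample that leaves $\theta$ at rest. The adaptive sampler is therefore exposed to every tuning that an erroneous sample can confirm. The choice $F(\theta,x)=\theta$ in Theorem 5 gives an LDP for the averaged iterates.

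**4. Moderate deviations.** Let $1/2<\alpha<1$, which implies the stepsize condition of the central limit theorem in [2]. Let $F=f$ be scalar and independent of $\theta$, with $\pi(f)=0$ and $\pi(f^2)>0$.

4.1. *Assumptions and main result.*

(A4) The mean field $h$ is $C^1$, and:

(i) $\langle h(\theta),\nu\rangle<0$ for every nonzero outward normal $\nu$ at every $\theta\in\partial\Theta$;

(ii) $h$ has finitely many zeros, and its Jacobian at each of them has no eigenvalue on the imaginary axis;

(iii) there is $w\in C^1$ with $\langle\nabla w,h\rangle<0$ away from the zeros, and $\langle\nabla w(\theta),\nu\rangle\ge0$ for $\nu\in N(\theta)$.

(A5) The covariance matrix of $H(\theta,\cdot)$ under $\pi$ is nonsingular for every interior $\theta$.

Under (A4), solutions of $\dot\varphi=h(\varphi)$ remain in $\Theta$. Every nonconstant complete orbit lies in the interior. It joins a zero $\vartheta$ to a zero $\vartheta'$ with $w(\vartheta')<w(\vartheta)$, and it converges exponentially fast at both ends. We write $\vartheta\to\vartheta'$ when such an orbit exists.

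Let $\Sigma(\theta)$ be the asymptotic covariance matrix of $G(\theta,\cdot)$ under $P_\theta$. Denote its blocks by $\Sigma_{HH}$, $\Sigma_{Hf}$ and $\sigma^2(\theta)$. By (A1), the spectrum of $P_\theta$ on centered functions lies in $[\varepsilon_0-1,1-\varepsilon_0]$. Hence $\sigma^2>0$, and $\Sigma_{HH}$ is positive definite in the interior.

For a zero $\vartheta$, let $\chi(\vartheta)$ be the sum of the positive real parts of the eigenvalues of the Jacobian. The zero is *stable* if $\chi(\vartheta)=0$. As in [4], it is *attainable* if, for every $\delta>0$, $\mathbb P(|\theta_k-\vartheta|<\delta)>0$ for infinitely many $k$. Let $\mathcal L$ be the set of attainable zeros.

An *itinerary* is a chain $\vartheta_1\to\dots\to\vartheta_m$ in $\mathcal L$, together with numbers $0=s_0\le s_1\le\dots\le s_m=1$. Its variance and its cost are

$$V=\sum_{\ell=1}^m\sigma^2(\vartheta_\ell)(s_\ell-s_{\ell-1}),\qquad K=\sum_{\ell=1}^m\chi(\vartheta_\ell)(s_\ell^{1-\alpha}-s_{\ell-1}^{1-\alpha}).\tag{9}$$

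THEOREM 7. *Assume* (A1)–(A5) *and $1/2<\alpha<1$. Let $\sqrt n\ll b_n\ll n$ and $a_n=b_n^2/n$, and suppose that $t_n/a_n\to r\in[0,\infty]$. Then $b_n^{-1}\sum_{k\le n}f(X_k)$ satisfies the LDP at speed $a_n$ with good rate function*

$$J_r(y)=\min_{\text{itineraries}}\Big\{rK+\frac{y^2}{2V}\Big\},\qquad\infty\cdot0=0.\tag{10}$$

*In particular,*

$$J_\infty(y)=\frac{y^2}{2\max\{\sigma^2(\vartheta):\vartheta\in\mathcal L\text{ stable}\}},\qquad J_0(y)=\frac{y^2}{2\max\{\sigma^2(\vartheta):\vartheta\in\mathcal L\}}.$$

The critical case $0<r<\infty$ corresponds to errors $b_n/n\asymp\sqrt{\gamma_n}$ in $S_n(f)$.

4.2. *Proof of Theorem 7.* We start from the martingale decomposition of [2]. Let $\hat G_\theta$ solve Poisson's equation for $P_\theta$ and $G(\theta,\cdot)$. It is bounded and Lipschitz in $\theta$, uniformly in $x$ ([2], Proposition 3, with constant drift function). Put $R_k=P_{\theta_k}\hat G_{\theta_k}(X_k)$ and $\xi_k=\hat G_{\theta_{k-1}}(X_k)-R_{k-1}$. The $\xi_k=(\xi^H_k,\xi^f_k)$ are bounded martingale differences, and

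$$G_k-(h(\theta_{k-1}),0)=\xi_k+R_{k-1}-R_k+O(\gamma_k).\tag{11}$$

With $M_n=\sum_{k\le n}\xi^f_k$, we get $\sum_{k\le n}f(X_k)=M_n+O(t_n)$. Since $t_n=o(\sqrt n)$, it suffices to study $Y_n=M_n/b_n$.

Given an itinerary and $\delta>0$, its $\ell$th *window* is the range $(s_{\ell-1}+\delta)n\le k\le(s_\ell-\delta)n$. Let $E_n(\delta)$ be the event that $|\theta_k-\vartheta_\ell|\le\delta$ throughout the $\ell$th window, for every $\ell$. Put

$$K_\delta=\sum_{\ell:\,s_\ell-s_{\ell-1}>2\delta}\chi(\vartheta_\ell)\{(s_\ell-\delta)^{1-\alpha}-(s_{\ell-1}+\delta)^{1-\alpha}\}.$$

The main estimate, proved in Appendices B and C, is the following.

PROPOSITION 8. (i) *Let $\eta\in(0,1)$. For all sufficiently small $\delta$, every itinerary and every $\tau\in\mathbb R$,*

$$\limsup_na_n^{-1}\log\mathbb E[e^{\tau a_nY_n};E_n(\delta)]\le\tau^2(V+\eta)/2-r(1-\eta)K_\delta.\tag{12}$$

(ii) *Suppose that $0<r<\infty$, or that $m=1$ and $rK<\infty$. For all $\delta>0$ and $\tau\in\mathbb R$,*

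$$\liminf_na_n^{-1}\log\mathbb E[e^{\tau a_nY_n};E_n(\delta)]\ge\tau^2V/2-rK.\tag{13}$$

LEMMA 9. *Let $1/\delta$ be a large integer. For large $n$, outside an event of probability $\exp(-cn^\alpha/\log^2n)$, $E_n(\delta)$ occurs for one of the finitely many itineraries with all $s_\ell\in\delta\mathbb Z$.*

PROOF. Take $\delta$ so small that the closed $\delta$-balls about the zeros are disjoint, and those about unattainable zeros are a.s. avoided after some deterministic step. By (11) and Azuma's inequality, outside an event of the stated probability,

$$\Big|\sum_{i<k\le j}\gamma_k(H_k-h(\theta_{k-1}))\Big|\le\frac1{\log n}$$

whenever $\delta n/2\le i<j\le2n$ and $t_j-t_i\le1$.

Suppose the conclusion fails for a sequence of sample paths satisfying these bounds. Interpolate them linearly in time. By Lemma 1, applied on short blocks, and Gronwall's inequality, every limit of shifts centered in $[t_{\lceil\delta n\rceil},t_n]$ is a complete orbit of $h$. We pass to subsequences freely.

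Call a time in this interval *exterior* if the path is outside all the open $\delta$-balls. If there is no exterior time, a one-point itinerary works. Otherwise, shifts about the first exterior time converge to an orbit $\vartheta_1\to\vartheta_2$. The preceding stretch either has bounded duration or lies in the ball about $\vartheta_1$.

After a fixed delay, the limit orbit stays within $\delta/2$ of $\vartheta_2$. The next exterior time after this delay, if there is one, is therefore an unbounded time away. Until then the path lies in the ball about $\vartheta_2$, so shifts about that time converge to an orbit $\vartheta_2\to\vartheta_3$. The construction terminates because $w$ strictly decreases along the chain.

Every zero found is attainable, and every passage takes bounded time, hence $o(n)$ steps. Round the limiting positions of the passages to the nearest multiple of $\delta$. Then $E_n(\delta)$ occurs for large $n$, a contradiction. $\square$

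PROOF OF THEOREM 7. *Upper bound for $r>0$.* Here $a_n=O(n^{1-\alpha})$. As $\alpha>1/2$, the exceptional event of Lemma 9 is negligible at speed $a_n$. For each remaining itinerary and $y\ge0$, (12) and Chebyshev's inequality give

$$\limsup_na_n^{-1}\log\mathbb P(|Y_n|\ge y,\ E_n(\delta))\le-\frac{y^2}{2(V+\eta)}-r(1-\eta)K_\delta.$$

If $r<\infty$, use that $K_\delta\to K$ uniformly over itineraries.

If $r=\infty$, only itineraries with $K_\delta=0$ contribute. At least one must do so, since the total probability is one, and hence $\mathcal L$ contains a stable zero. For these itineraries, $V$ exceeds the largest stable variance by at most $C\delta$.

Let $\delta$ and $\eta$ tend to zero. Since $J_r$ is even and nondecreasing in $|y|$, the bound for closed sets follows.

*Upper bound for $r=0$.* By (A4)(iii),

$$w(\theta_k)-w(\theta_{k-1})\le\gamma_k\langle\nabla w(\theta_{k-1}),H_k\rangle+o(\gamma_k).$$

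Divide by $\gamma_k$, use (11), and sum by parts. This gives

$$\sum_{k\le n}|\langle\nabla w,h\rangle(\theta_{k-1})|\le\sum_{k\le n}\langle\nabla w(\theta_{k-1}),\xi^H_k\rangle+o(n).$$

By Azuma's inequality, outside an event of probability $e^{-cn}$, the parameter spends an arbitrarily small fraction of the steps outside a given neighborhood of $\mathcal L$. In that case

$$n^{-1}\sum_{k\le n}\sigma^2(\theta_{k-1})\le\max_{\mathcal L}\sigma^2+\eta.$$

Lemma 14(i) below, with $\beta_k=(0,\tau b_n/n)$, and Chebyshev's inequality complete the upper bound.

*Lower bound.* Fix $y$ and a minimizing itinerary in (10), taking $m=1$ if $r\in\{0,\infty\}$. Put $\tau=y/V$ and $\Psi=\tau^2V/2-rK$. Let $u>0$. Apply (12) at $\tau\pm u/V$. For small $\delta$ and large $n$,

$$\mathbb E[e^{\tau a_nY_n};E_n(\delta),\ |Y_n-y|>u]\le\exp\{a_n(\Psi-u^2/(4V))\}.$$

By (13), the contribution of $|Y_n-y|\le u$ dominates. Therefore

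$$\liminf_na_n^{-1}\log\mathbb P(|Y_n-y|\le u)\ge\Psi-\tau y-|\tau|u=-J_r(y)-|\tau|u.$$

Let $u\to0$. $\square$

**5. Application to the adaptive Metropolis algorithm.** Let $T(x)=(x,xx^{\mathrm T})$ and $H(\theta,x)=T(x)-\theta$, with $\gamma_1\le1$. For $\theta=(\mu,M)$, let $P_\theta$ be the random walk Metropolis kernel with normal increments of covariance

$$s(M-\mu\mu^{\mathrm T})+\varepsilon_1\mathrm{Id},\qquad s,\varepsilon_1>0.$$

This is the algorithm of Haario, Saksman and Tamminen [13], written in terms of moments and with general stepsizes.

(M) The set $\mathsf X\subset\mathbb R^{n_x}$ is compact. The density $\pi$ vanishes outside $\mathsf X$ and is bounded above and away from zero on $\mathsf X$.

THEOREM 10. *Assume* (M), *let $\Theta$ be the convex hull of $T(\mathsf X)$, and let $f$ be bounded. The LDP of Theorem 5 holds for every $\alpha\in(0,1]$. If $1/2<\alpha<1$, $\pi(f)=0$ and $\pi(f^2)>0$, then Theorem 7 holds with $J_r(y)=y^2/(2\sigma^2(\pi(T)))$ for every $r$.*

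PROOF. On $\mathsf X\times\mathsf X$, the density of accepted moves is bounded below, and its logarithm is Lipschitz in $\theta$. The rejection probability is Lipschitz in $\theta$. It is also bounded below, since proposals may leave $\mathsf X$. Hence (A1)–(A3) hold, and (C1) holds with $\kappa=-1$.

No nonzero polynomial vanishes $\pi$-a.e. Thus (A5) holds and $\pi(T)$ is interior to $\Theta$. Finally, $h(\theta)=\pi(T)-\theta$ satisfies (A4) with $w(\theta)=|\theta-\pi(T)|^2$. $\square$

The conclusion fails on an unbounded space, even for a normal target, where each fixed kernel is geometrically ergodic [15].

PROPOSITION 11. *Let $\pi$ be standard normal on $\mathbb R^{n_x}$ and $\gamma_k=1/k$, with no constraint on $\theta$. For every open ball $B$ and $\eta\in(0,1)$,*

$$\lim_nn^{-1}\log\mathbb P(S_n(\mathbb 1_B)\ge1-\eta)=0.$$

PROOF. An increment $W$ proposed at $x$ with $\langle x,W\rangle\ge0$ is accepted with probability at most $e^{-|W|^2/2}$. So the rejection probability is always at least some $p>0$.

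Put $l=\lceil\eta n/2\rceil$. Require that $X_1$ fall in a unit ball at distance $R$ from $B$, that $X_{l+1}\in B$, and that all other proposals be rejected. The two moves have probabilities bounded below independently of $n$.

For $2l\le k\le n$, the empirical covariance has an eigenvalue of at least $\eta R^2/4$. The proposal density is then at most $C/(R\sqrt\eta)$, and the acceptance probability from $B$ is at most $C_B/(R\sqrt\eta)$. The lower limit is therefore at least

$$\eta\log p+\log\big(1-C_B/(R\sqrt\eta)\big).$$

Let $R\to\infty$. The probability increases with $\eta$, so we may then let $\eta\to0$. $\square$

**6. Application: mixture proposals fitted by on-line EM.**

6.1. *Adding components.* We specialize the independence sampler of [2], Section 7. Assume (M) and $\gamma_1\le1$, and let $\phi$ be the standard normal density. The parameter is $\theta=(p_j,p_j\mu_j)_{j\le m}$, where $p$ is a probability vector and each $\mu_j$ lies in the convex hull of $\mathsf X$. These vectors form a compact convex set. Put

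$$\tilde q_\theta(x)=\sum_jp_j\phi(x-\mu_j),\qquad r_j(x)=\frac{p_j\phi(x-\mu_j)}{\tilde q_\theta(x)},\qquad H(\theta,x)=(r_j(x),r_j(x)x)_{j\le m}-\theta.$$

The proposal is $(1-\iota)\tilde q_\theta+\iota\zeta$, where $\iota\in[0,1)$ and $\zeta$ is a fixed density.

The map $(p_j,p_j\mu_j)\mapsto p_j\phi(x-\mu_j)$ is Lipschitz uniformly in $x$, and $\tilde q_\theta$ is bounded below on $\mathsf X$. Thus (A1)–(A3) follow as in Theorem 10. For $m=1$ the update is $x-\mu_1$, so (C1) holds. Let $I^{(1)}$ be the rate function that Theorem 5 then gives for $S_n(f)$.

THEOREM 12. *Assume* (M) *and $\alpha=1$. Let $f$ be bounded and the initial weights positive. For every number $m$ of components and every open set $O$,*

$$\liminf_nn^{-1}\log\mathbb P(S_n(f)\in O)\ge-\inf_OI^{(1)}.$$

PROOF. Fix $T$ and let $i$ be the last index with $t_n-t_i\ge T$. Let $x_0\in\mathsf X$ be a Lebesgue density point of $\mathsf X$, and put $\delta=e^{-AT}$ with $A$ large. By (A1), the event that $|X_k-x_0|\le\delta$ for all $k\le i$ has probability at least $e^{-CTi}$.

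At step $k$, each mean moves a fraction $\gamma_kr_j/((1-\gamma_k)p_j+\gamma_kr_j)$ of the way toward $X_k$. This fraction lies in $[c\gamma_k,1]$. Since $t_i\to\infty$, on the above event all means are within $2\delta$ of $x_0$ at step $i$, for large $n$.

Define $\vartheta_i$ by keeping the weights of $\theta_i$ and placing every mean at $x_0$. Update $\vartheta_k$ by the same recursion, with the same $X_k$. Its means remain equal, and their common value follows the one-component recursion. By Gronwall's inequality,

$$|\theta_k-\vartheta_k|\le C\delta e^{CT}\le Ce^{-T},\qquad i\le k\le n.$$

By (4), the conditional law of the remaining path dominates $\exp(-Cne^{-T})$ times that of the one-component sampler. The lower bound in the proof of Theorem 5 applies to that sampler from any state at step $i$. Since $Ti/n\to Te^{-\rho T}$, all the additional costs vanish as $T\to\infty$. $\square$

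6.2. *An unstable fit that controls the tail.* The two extreme regimes of Theorem 7 can differ substantially. Let $\mathsf X=\Theta=[-R,R]$, and let $\pi$ be $\frac12\mathcal N(2,1)+\frac12\mathcal N(-2,1)$ conditioned on $\mathsf X$. Use the independence sampler with proposal

$$q_\theta(x)=p\,\phi(x-\theta)+(1-p)\,\phi(x+\theta),$$

where $p$ is fixed. Batch EM for this family is studied in [23]. The on-line update is

$$H(\theta,x)=x\tanh(\theta x+b)-\theta,\qquad b=\tfrac12\log\frac p{1-p}.$$

PROPOSITION 13. *Let $1/2<\alpha<1$, $\gamma_1\le1$ and $f(x)=\operatorname{sign}(x)$. Take $R$ large, and then $p\ne1/2$ sufficiently close to $1/2$. Theorem 7 applies, with $J_\infty(y)\ge y^2/3$ and $J_0(y)\le y^2/100$.*

PROOF. Conditions (A1)–(A3) hold as before. First take $b=0$. The function $h$ is odd and strictly concave on $(0,R]$, with $h'(0)=\pi(x^2)-1>0$ and $h(R)<0$. It has three simple zeros: an unstable one at $0$, and stable ones at $\pm\theta_R$.

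Without truncation the positive zero is $2$. Truncation changes $h$ by $O(e^{-R})$, so $\theta_R=2+O(e^{-R})$. Consequently $\inf_{\mathsf X}q_{\theta_R}/\pi\to1$ as $R\to\infty$.

Let $a(x)$ be the acceptance probability at $x$. By symmetry, $P_\theta^kf=(1-a)^kf$, so $\sigma^2(\theta)=2\pi(1/a)-1$. Moreover,

$$\inf_{\mathsf X}q_\theta/\pi\le a(x)\le q_\theta(x)/\pi(x).$$

As $R\to\infty$, it follows that $\sigma^2(\pm\theta_R)\to1$ and $\liminf\sigma^2(0)\ge2\cosh4-1>50$.

Fix $R$ large. For small $b\ne0$, the three simple zeros and the strict bounds $\sigma^2<3/2$ and $\sigma^2>50$ persist by continuity. By symmetry, $0$ remains a zero. It is attainable, by keeping $X_k$ near $0$. Condition (A4) holds with $w'=-h$. Condition (A5) holds because $x\tanh(\theta x+b)$ is nonconstant when $b\ne0$. $\square$

## APPENDIX A: PROOFS OF LEMMA 2 AND PROPOSITIONS 3 AND 4

PROOF OF LEMMA 2. The operator $\mathsf K=e^{g/2}P_\theta e^{g/2}$ is self-adjoint and preserves positivity. For bounded $\psi$ with $\|\psi\|_2=1$, the spectral theorem gives

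$$\|\mathsf K\psi\|_2^{2n}\le\langle\psi,\mathsf K^{2n}\psi\rangle\le\|\psi\|_\infty^2\langle1,\mathsf K^{2n}1\rangle.$$

Bounded functions are dense, and $\mathsf K1$ lies between positive constants. Hence $\langle1,\mathsf K^n1\rangle^{1/n}\to\|\mathsf K\|$. It follows that

$$\Lambda(\theta,\beta)=\lim_nn^{-1}\log\mathbb E^\theta_\pi\exp\sum_{k\le n}g(X_k),$$

which is convex in $\beta$.

Let $\bar G_n$ be the average in the statement, and put $p_n(z,\delta)=\inf_x\mathbb P^\theta_x(|\bar G_n-z|<\delta)$. By (A1),

$$\varepsilon_0\mathbb P^\theta_\pi(|\bar G_n-z|<\delta)\le p_n(z,\delta)\le\mathbb P^\theta_\pi(|\bar G_n-z|<\delta).$$

The Markov property and the convexity of balls give

$$\liminf_n\frac1n\log p_n(z,2\delta)\ge\sup_l\frac1l\log p_l(z,\delta),\qquad p_{2n}\Big(\frac{z+z'}2,\delta\Big)\ge p_n(z,\delta)p_n(z',\delta).$$

The first inequality shows that the local upper and lower rates agree. Since $\bar G_n$ is bounded, it satisfies an LDP under $\mathbb P^\theta_\pi$ ([9], Theorem 4.1.11). The second shows that the rate function is convex. By Varadhan's lemma and convex duality, it equals $L(\theta,\cdot)$. The comparison from (A1) makes the lower bound uniform in $x$. $\square$

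PROOF OF PROPOSITION 3. Fix a finite $\delta$-net of $\Theta$, and cut the steps into blocks of $l$ steps. Split the expectation according to the nearest net point to the parameter at the start of each block. There are at most $C_\delta^{n/l+1}$ possibilities.

Fix one of them. Apart from a bounded number of initial steps, the parameter stays within $2\delta$ of the chosen point during each block. By (4), (6) and uniform continuity, we may freeze the kernel, $G$, $\beta$ and $\Lambda$ within each block. This costs a factor $e^{n\omega(\delta)+o(n)}$, where $\omega(\delta)\to0$ as $\delta\to0$.

The frozen expectation is at most a constant times a product of operator norms. Each factor has the form

$$\|(e^{-\Lambda}P_\vartheta e^g)^l\|=e^{-l\Lambda}\|e^{-g/2}\mathsf K^le^{g/2}\|\le e^{\|g\|_\infty}.$$

The upper limit is therefore at most $\omega(\delta)+(\log C_\delta+C)/l$. Let $l\to\infty$ and then $\delta\to0$. $\square$

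PROOF OF PROPOSITION 4. Divide $[0,T]$ into intervals of length $\Delta$, and divide the steps in $(i,j]$ into corresponding blocks. On interval $l$, let $\varphi_l$ be the initial value of $\varphi$. Let $\bar z_l$ and $\bar L_l$ be the means of $(v,y)$ and $L_t$. By (6),

$$\Lambda(\varphi_l,\beta)\ge\langle\beta,\bar z_l\rangle-\bar L_l-C_1\Delta(1+|\beta|).$$

The minimax theorem then gives

$$\min_{|z-\bar z_l|\le C_1\Delta}L(\varphi_l,z)=\sup_\beta\{\langle\beta,\bar z_l\rangle-C_1\Delta|\beta|-\Lambda(\varphi_l,\beta)\}\le\bar L_l+C_1\Delta.$$

Let $E$ be the event that, in every block, the average of $G(\varphi_l,X_k)$ is within $2C_1\Delta$ of $\bar z_l$. If $P_{\varphi_l}$ is used in block $l$, Lemma 2 and (3) bound its probability below by

$$\exp\Big\{-\gamma_i^{-1}\Big(\int_0^Te^{\rho t}L_t\,dt+C'\Delta+o(1)\Big)\Big\},$$

where $C'$ may depend on the path and on $T$.

On $E$, Lemma 1 and the definition of $\kappa$ show that the distances $d_l$ between the parameter and the path at the block boundaries satisfy

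$$d_{l+1}^2\le(1+2\kappa\Delta)d_l^2+C\Delta^2$$

for large $i$. Thus, throughout block $l$,

$$|\theta_{k-1}-\varphi_l|\le2e^{\kappa(t_k-t_i)}|\theta_i-\varphi(0)|+C'\sqrt\Delta.$$

Sum this estimate using (3). It controls both the change of kernel in (4) and the replacement of $F(\varphi_l,X_k)$ by $F_k$. Taking $\Delta$ small proves the claim. $\square$

## APPENDIX B: ESTIMATES NEAR A ZERO OF THE MEAN FIELD

We use the setting of Section 4. The conditional covariance of $\xi_k$ is a bounded function of $(\theta_{k-1},X_{k-1})$. It is Lipschitz in $\theta$, and its $\pi$-mean is $\Sigma(\theta)$. A second application of Poisson's equation gives

$$\xi_k\xi_k^{\mathrm T}-\Sigma(\theta_{k-1})=\zeta_k+R'_{k-1}-R'_k+O(\gamma_k),\tag{14}$$

where the $\zeta_k$ are bounded martingale differences and the $R'_k$ are bounded and adapted.

Put $\tilde\theta_k=\theta_k+\gamma_kR^H_k$. By (11), whenever $\theta_k$ is interior,

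$$\tilde\theta_k-\tilde\theta_{k-1}=\gamma_k(h(\theta_{k-1})+\xi^H_k)+O(\gamma_k^2).\tag{15}$$

A *control* is a predictable sequence with $|\beta_k|\le1$ such that $|\beta_{k+1}-\beta_k|\le C_0\gamma_k$, apart from at most $C_0$ indices. Set

$$\mathcal E=\sum_{k\le n}\Big\{\langle\beta_k,\xi_k\rangle-\tfrac12\langle\beta_k,\Sigma(\theta_{k-1})\beta_k\rangle\Big\},\qquad\mathcal R=1+\sum_{k\le n}(\gamma_k|\beta_k|+|\beta_k|^3).$$

LEMMA 14. *For every control, with $C$ depending on $C_0$:*

(i) $\mathbb E\exp(\mathcal E-C\mathcal R)\le1$.

(ii) *Suppose that $|\langle\beta_k,\xi_k\rangle|\le1/2$, and let $\mathbb Q$ have density $D=\prod_{k\le n}(1+\langle\beta_k,\xi_k\rangle)$. Then $\mathbb E_{\mathbb Q}|\log D-\mathcal E|\le C\,\mathbb E_{\mathbb Q}\mathcal R$.*

PROOF. Put $A_k=\langle\beta_k,\xi_k\rangle$ and $B_k=\frac12\langle\beta_k,\zeta_k\beta_k\rangle$. By (14), summation by parts and $\sum\gamma_k^2<\infty$,

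$$\mathcal E=\sum_{k\le n}(A_k-A_k^2/2+B_k)+O(\mathcal R).$$

We have $\exp(A_k-A_k^2/2+B_k)=1+A_k+B_k+O(|\beta_k|^3)$, and $A_k+B_k$ is a martingale difference. This proves (i).

For (ii), observe that $\log D-\mathcal E=-\sum B_k+O(\mathcal R)$. Under $\mathbb Q$, the conditional mean of $B_k$ is $O(|\beta_k|^3)$ and its conditional variance is $O(|\beta_k|^4)$. $\square$

Fix a zero $\vartheta$ with Jacobian $A$, and put $\Gamma=\Sigma_{HH}(\vartheta)$. For symmetric $S$, write

$$\operatorname{Ric}(S)=SA+A^{\mathrm T}S-S\Gamma S.$$

The next lemma is the classical minimum-energy stabilization of a linear system.

LEMMA 15. *There are $S_*\ge0$ and $Z>0$ such that, with $B=A-\Gamma S_*$,*

$$\operatorname{Ric}(S_*)=0,\qquad\operatorname{tr}(S_*\Gamma)=2\chi(\vartheta),\qquad ZB+B^{\mathrm T}Z=-\mathrm{Id}.$$

*If $\vartheta$ is stable, $S_*=0$. For small $u>0$, $\operatorname{Ric}(S_*-uZ)$ is positive definite.*

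PROOF. To construct $S_*$, use coordinates in which $A=\operatorname{diag}(A_+,A_-)$, with $-A_+$ and $A_-$ stable. Let $Y>0$ solve $A_+Y+YA_+^{\mathrm T}=\Gamma_{++}$, and take $S_*=\operatorname{diag}(Y^{-1},0)$. The first two identities follow by substitution.

The matrix $B$ is block triangular, with diagonal blocks $-YA_+^{\mathrm T}Y^{-1}$ and $A_-$. It is stable, so $Z$ exists. Finally, $\operatorname{Ric}(S_*-uZ)=u\,\mathrm{Id}-u^2Z\Gamma Z$. $\square$

For a symmetric $S$ and a real $\varepsilon$, define

$$z_k=\tilde\theta_k-\vartheta+\varepsilon A^{-1}\Sigma_{Hf}(\vartheta),\qquad W_k=\frac{\langle Sz_k,z_k\rangle}{2\gamma_k}.$$

LEMMA 16. *Suppose that $|\theta_k-\vartheta|\le\delta$ for $i\le k\le j$, and that $\beta_k=(-Sz_{k-1},\varepsilon)$ for $i<k\le j$. With all sums over $i<k\le j$, this range contributes to $\mathcal E$ the amount*

$$\begin{aligned}&\varepsilon(M_j-M_i)-\tfrac12\varepsilon^2\sigma^2(\vartheta)(j-i)+\tfrac12\operatorname{tr}(S\Gamma)(t_j-t_i)+W_i-W_j\\&\quad+\tfrac12\sum\langle z_{k-1},\operatorname{Ric}(S)z_{k-1}\rangle+\tfrac12\sum\gamma_k\operatorname{tr}(S\zeta^{HH}_k)+O(1)+\mathrm{err}.\end{aligned}\tag{16}$$

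*Here $|\mathrm{err}|\le\omega\sum(|z_{k-1}|^2+\varepsilon^2+\gamma_k)$. For fixed $S$, the number $\omega$ is arbitrarily small when $\delta$ and $|\varepsilon|$ are small and $i$ is large.*

PROOF. Write $z=z_{k-1}$, and let $\approx$ denote equality up to $\omega(|z|^2+\varepsilon^2+\gamma_k)$. The linear part of $h(\theta_{k-1})$ is $Az-\varepsilon\Sigma_{Hf}(\vartheta)+O(\gamma_k)$. Also $1/\gamma_k-1/\gamma_{k-1}\to0$. By (15),

$$W_k-W_{k-1}\approx\langle Sz,Az-\varepsilon\Sigma_{Hf}(\vartheta)+\xi^H_k\rangle+\tfrac12\gamma_k\langle S\xi^H_k,\xi^H_k\rangle.$$

The $k$th term of $\mathcal E$ is $\approx$

$$\varepsilon\xi^f_k-\langle Sz,\xi^H_k\rangle-\tfrac12\langle Sz,\Gamma Sz\rangle+\varepsilon\langle Sz,\Sigma_{Hf}(\vartheta)\rangle-\tfrac12\varepsilon^2\sigma^2(\vartheta).$$

Eliminate $\langle Sz,\xi^H_k\rangle$ between the two displays. The terms containing $\Sigma_{Hf}$ cancel. Sum over $k$, and apply (14) to the term that is quadratic in $\xi^H_k$. $\square$

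## APPENDIX C: PROOF OF PROPOSITION 8

Put $\varepsilon=\tau b_n/n$. Then $\varepsilon M_n=\tau a_nY_n$, $n\varepsilon^2=\tau^2a_n$ and

$$1+|\varepsilon|t_n+n|\varepsilon|^3=o(a_n).$$

*Upper bound.* Call window $\ell$ *active* if $r>0$, $\chi(\vartheta_\ell)>0$ and $s_\ell-s_{\ell-1}>2\delta$. For each unstable zero, use Lemma 15 to fix $S$ such that

$$\operatorname{Ric}(S)\ge4c_1\mathrm{Id},\qquad\tfrac12\operatorname{tr}(S\Gamma)\ge(1-\eta/4)\chi,$$

for some $c_1>0$. These choices precede the choice of $\delta$.

The boundary terms $W_i,W_j$ in (16) may be much larger than $t_n$. We control them by shortening the windows. Let $[k^-,k^+]$ be an active window and put $N=\lfloor n^{(1+\alpha)/2}\rfloor$. For $0\le p\le N$, set

$$i_p=k^-+N-p,\qquad j_p=k^+-N+p,\qquad u_p=1+c_1\sum_{i_p<k<j_p}|z_k|^2.$$

For large $n$, some $p<N$ satisfies $|W_{i_p}|+|W_{j_p}|\le u_p$. Indeed, $|W_k|\le C|z_k|^2/\gamma_n$, so failure at $p$ implies $u_{p+1}\ge(1+c\gamma_n)u_p$. Failure at every $p$ would give $u_N\ge e^{cN\gamma_n}$, whereas $u_N=O(n)$.

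Split $E_n(\delta)$ according to the first such $p$ in each active window. This gives at most $n$ cases per active window. Fix one case. On each interval $(i_p,j_p]$, take $\beta_k=(-Sz_{k-1},\varepsilon)$, with $z_{k-1}$ first projected onto the ball of radius $2\delta$. Elsewhere take $\beta_k=(0,\varepsilon)$. This is a control, and the projection has no effect on $E_n(\delta)$ for large $n$.

In (16), the Riccati term is at least $2c_1\sum|z_{k-1}|^2$. Half of it absorbs $W_{i_p}-W_{j_p}$, up to an additive constant. For small $\delta$, the other half absorbs the terms in $|z_{k-1}|^2$ coming from $\mathrm{err}$ and from $C\mathcal R$.

The martingale in (16) has increments $O(n^{-\alpha})$. By Azuma's inequality, it is smaller than any prescribed positive multiple of $t_n$ outside an event of probability $e^{-cn}$. That event is negligible, since $|\varepsilon M_n|=o(n)$.

In the remaining parts of the windows, $\sigma^2(\theta_{k-1})\le\sigma^2(\vartheta_\ell)+C\delta$. Only $O(\delta n)$ steps lie outside the windows. Altogether, on the event under consideration,

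$$\mathcal E-C\mathcal R\ge\varepsilon M_n-\tfrac12n\varepsilon^2(V+\eta)+(1-\eta/2)K_\delta t_n-o(a_n),$$

where the $K_\delta$ term is omitted if $r=0$. Apply Lemma 14(i) and sum over the cases. If there is no active window, there is only one case. Otherwise the number of cases is absorbed by $\eta K_\delta t_n/2$, because $\log n=o(t_n)$. This proves (12).

*Lower bound.* Delete initial and final sojourns of zero length from the itinerary. We construct a measure under which the itinerary is likely. The order of choices is as follows: a small $\delta$, then a large fixed $k_0$, then $n\to\infty$.

By attainability, we can choose $k_0$ arbitrarily large such that the event $\{|\theta_{k_0}-\vartheta_1|\le c\delta\}$ has positive probability, where $c$ is a small constant. Condition on this event. Its probability does not depend on $n$, so it has no effect at speed $a_n$. Put $\beta_k=0$ for $k\le k_0$. Afterward, alternate two kinds of phase.

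- A *sojourn* at $\vartheta_\ell$ lasts until step $\lfloor s_\ell n\rfloor$, and is empty if that step has passed. Define $z_k$ as in Appendix B and take $\beta_k=(-S_*z_{k-1},\varepsilon)$.

- A *passage* follows a piece $\varphi$ of an orbit $\vartheta_\ell\to\vartheta_{\ell+1}$. The piece has duration $O(\log n)$, and its endpoints are within $1/n$ of the two zeros. After shifting time, put $z_k=\tilde\theta_k-\varphi(t_k)$ and $\beta_k=(-gz_{k-1},\varepsilon)$, where $g$ is a large fixed number.

Passages occur only when $0<r<\infty$, in which case $\varepsilon^2=O(\gamma_n)$. They occupy $o(n)$ steps. Say that an *exit* occurs if $|z_k|>\delta$, and set the control to zero thereafter. Let $\mathbb Q$ be the measure of Lemma 14(ii). If there is no exit, then $E_n(2\delta)$ occurs for large $n$.

*Stability under $\mathbb Q$.* The conditional $\mathbb Q$-mean of $\xi_k$ is $\mathbb E[\xi_k\xi_k^{\mathrm T}\mid\mathcal F_{k-1}]\beta_k$. Hence $\xi_k-(\xi_k\xi_k^{\mathrm T}-\zeta_k)\beta_k$ has conditional $\mathbb Q$-mean $O(|\beta_k|^2)$. By (14),

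$$\xi_k=\Sigma(\theta_{k-1})\beta_k+(R'_{k-1}-R'_k)\beta_k+\xi'_k+O(|\beta_k|^2+\gamma_k),$$

where the $\xi'_k$ are bounded $\mathbb Q$-martingale differences.

Within a phase, put $\hat z_k=z_k+\gamma_k(R'_k\beta_{k+1})^H$, computing $\beta_{k+1}$ by the formula of that phase. By (15), until an exit,

$$\hat z_k=\hat z_{k-1}+\gamma_k\{d_k+(\xi'_k)^H\}.$$

In a sojourn,

$$d_k=B\hat z_{k-1}+O(\omega|\hat z_{k-1}|+|\varepsilon|+\gamma_k),$$

where $\omega\to0$ with $\delta$. In a passage,

$$d_k=h(\theta_{k-1})-h(\varphi(t_{k-1}))-g\Sigma_{HH}(\theta_{k-1})\hat z_{k-1}+O(\omega|\hat z_{k-1}|+|\varepsilon|+\gamma_k).$$

By (A5), $\Sigma_{HH}$ is uniformly positive definite near the closure of the orbit. For large $g$, the passage drift is therefore contracting. Let $U_k=\langle Z\hat z_k,\hat z_k\rangle$ in a sojourn, and $U_k=|\hat z_k|^2$ in a passage. In either case, until an exit,

$$U_k\le(1-c\gamma_k)U_{k-1}+C\gamma_k(\varepsilon^2+\gamma_k)+\gamma_km_k,\tag{17}$$

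where the $m_k$ are bounded $\mathbb Q$-martingale differences.

We have $\gamma_{k-1}/\gamma_k=1+o(\gamma_k)$. For a phase beginning at step $i$, induction in (17) gives

$$\mathbb E_{\mathbb Q}[U_k;\text{ no exit before }k]\le e^{-c(t_k-t_i)}\,\mathbb E_{\mathbb Q}[U_i;\text{ no exit before }i]+C(\varepsilon^2+\gamma_k).$$

Thus, on the event of no previous exit, every phase after the first starts with mean square error $O(\gamma_n)$. Summing up to the exit also gives

$$\mathbb E_{\mathbb Q}\sum|z_k|^2\le C(t_n+n\varepsilon^2)+O(1),$$

and the passages contribute only $O(\log n)$ to this sum. The constant $C$ does not depend on $\delta$ or $k_0$.

For large $k_0$ and $n$, the drift in (17) is negative whenever $U_{k-1}$ is of order $\delta^2$. An exit from a phase that starts with $|z_k|\le2c\delta$ therefore requires $\sum\gamma_km_k$ to oscillate by at least $c'\delta^2$. By Doob's inequality, this has probability at most $C\delta^{-4}\sum_{k>k_0}\gamma_k^2$. Choose $k_0$ so that $\mathbb Q(\text{no exit})\ge3/4$ for large $n$.

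*The likelihood ratio.* First suppose that $r<\infty$, so that $t_n=O(a_n)$. Apply (16) to every sojourn.

- The Riccati term vanishes, and $W_j\ge0$.
- The initial terms $W_i$ have expectation $O(1)$.
- The martingale in (16) has $\mathbb Q$-drift $O(\delta t_n)$ and bounded variance.
- The remainders $\mathrm{err}$ and $\mathcal R$ have expectation at most $C\omega a_n+o(a_n)$, where $\omega$ can be made arbitrarily small by the choice of $\delta$ and $k_0$.

Apart from its share of $\varepsilon M_n$, a passage contributes to $\mathcal E$ a term of expected absolute value

$$O\Big(1+\mathbb E_{\mathbb Q}\sum|\beta_k|^2\Big)=O(\log n),$$

the sum being over that passage. By Lemma 14(ii), on the event of no exit,

$$\log D\le\varepsilon M_n-\tfrac12n\varepsilon^2V+Kt_n+\Xi_n,\qquad\mathbb E_{\mathbb Q}\Xi_n\le C\omega a_n+o(a_n),$$

for some $\Xi_n\ge0$.

If $r=\infty$, there is a single stable zero, so $K=0$ and $\beta_k=(0,\varepsilon)$ until an exit. The same bound then follows directly from the definition of $\mathcal E$, because $\mathcal R=o(a_n)$.

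By Markov's inequality, with $\mathbb Q$-probability at least $1/2$ there is no exit and $\Xi_n\le4\mathbb E_{\mathbb Q}\Xi_n$. Therefore

$$\mathbb E[e^{\varepsilon M_n};E_n(2\delta)]\ge\tfrac12\exp\Big\{\tfrac12n\varepsilon^2V-Kt_n-C\omega a_n-o(a_n)\Big\}.$$

The events $E_n(\delta)$ increase with $\delta$. We may thus let the $\delta$ of the construction, and with it $\omega$, tend to zero. This proves (13). $\square$
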